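# Representative Subgroups from Ordinary Ones: A Tight Trade-off between Search and Description

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representative subgroup stands out on a target variable while reproducing the population's distribution of a control variable. We determine what it costs to find one using a solver for ordinary subgroup discovery. Suppose that selectors are $D$ bits long, the solver is called $q$ times on targets of our choice, and the answer is a Boolean formula of $t$ selectors. For any fixed number of control classes of arbitrary sizes, and any fixed small additive error, we show that $t=\Theta(D/\log q)$ is necessary and sufficient to match the best single subgroup. The lower bound is unconditional and already holds for a balanced binary control. Unless P = NP, polynomially many selectors remain necessary for efficient algorithms that know the language completely.

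Conjunctive languages behave differently. A constant number of conjunctions achieves a $(1-\varepsilon)$-approximation with polynomially many calls. With a single conjunction, no constant factor is achievable in polynomial time under the Small Set Expansion Hypothesis, even on tables where ordinary subgroup discovery is easy for every target.

## I. Introduction

Subgroup discovery searches a language of interpretable selectors for one whose subgroup deviates from the population on a target variable [1]. Kalofolias, Boley and Vreeken [2] observed that deviation and size are often not enough. A finding about voters is of little use if it merely restates geography, and an eligibility rule may be unacceptable if it admits only one sex. They therefore asked for subgroups that are also *representative* with respect to a control variable, and gave a branch-and-bound method for two control classes of equal size. They left open whether techniques from fair classification can be used for this task, and what the underlying causes of its difficulty are.

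Fair classification has since acquired a general recipe: call an unconstrained learner repeatedly on reweighted data [3], [4]. The same recipe would be valuable for subgroups, because every existing solver could then handle a control variable without modification. Its output, however, is a lottery. A coin flip between a subgroup of men and a subgroup of women is balanced in expectation, yet it describes no balanced group of people. For classifiers the coin can be replaced by a hash function [5], [6]. For subgroups this defeats the purpose, since the description is the result. The answer has to be written in the selection language itself.

In this work we determine the cost of that requirement. If selectors have $D$ bits and the solver is called $q$ times, then the number $t$ of selectors needed to match the best single subgroup satisfies, in the worst case,

$$t\cdot\log q=\Theta(D).$$

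With polynomially many calls, $\Theta(D/\log D)$ selectors are necessary and sufficient. A description of constant size requires $2^{\Omega(D)}$ calls, although one selector would do if we could find it.

Both bounds come from one task, which is to cut a set of entities into small parts using selectors. Calling the solver on a Gaussian target does this for every language, at a rate of about $(\log q)/D$ per selector. Conversely, we construct a language in which selectors that cut no faster conceal the optimum from $q$ adaptively chosen targets.

For conjunctions, cutting is easy, and we obtain an approximation scheme whose descriptions have constant size. Approximating the optimum is then harder than ordinary subgroup discovery only if we insist on very few conjunctions, and we give evidence that it is harder if we insist on one.

## II. Preliminaries

We first recall the objective of [2] and then define the access that we have to a solver.

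### A. Representative subgroup discovery

A population $P$ of $n$ entities carries a non-constant **target** $y:P\to\mathbb R$ with mean $\bar y$, and a **control** $c:P\to\{1,\dots,K\}$ with $K\ge2$ non-empty classes. For $Q\subseteq P$, let $n_k(Q)$ be the number of its entities in class $k$, and let $p_k(Q)=n_k(Q)/|Q|$. The **impact** and the **representativeness** of $Q$ are

$$f_{\rm ct}(Q)=\frac{\sum_{e\in Q}(y(e)-\bar y)}{n(\max y-\bar y)},\qquad 
f_{\rm r}(Q)=1-\frac{\|p(Q)-p(P)\|_1}{2\,d_{\max}} .$$

Here $d_{\max}=1-\min_kp_k(P)\ge1/2$ is the largest total variation distance of any distribution from $p(P)$. Thus $f_{\rm r}$ is a concave function of $p(Q)$ with values in $[0,1]$. For a balanced binary control it equals $2\min\{n_1(Q),n_2(Q)\}/|Q|$.

For $\gamma\in(0,1)$ the **controlled impact** is

$$f(Q)=f_{\rm ct}(Q)^{1-\gamma}f_{\rm r}(Q)^{\gamma},$$

with $f(Q)=0$ when the impact is not positive. We write $g=\min\{\gamma,1-\gamma\}$.

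A **selection language** $\mathcal L$ is a set of selectors, which we identify with their subgroups. We assume that $\emptyset,P\in\mathcal L$ and $|\mathcal L|\le2^D$. Our benchmark is $\mathrm{OPT}=\max_{Q\in\mathcal L}f(Q)$.

### B. Reductions to ordinary subgroup discovery

A **call** takes weights $w:P\to\mathbb R$ and returns a selector $Q\in\mathcal L$ that maximises $w(Q)=\sum_{e\in Q}w(e)$. Ties are broken by a rule over which we have no control.

If the weights sum to zero, a call is exactly ordinary subgroup discovery with target $w$ and objective $f_{\rm ct}$. Any other call can be simulated by $n$ calls of this kind. Order the entities cyclically. In the $i$-th call, add a large number $\Lambda$ to the weight of $e_i$ and subtract $\Lambda+w(P)$ from that of $e_{i+1}$. This finds the best subgroup that contains $e_i$ and avoids $e_{i+1}$, if there is one. Every subgroup other than $\emptyset$ and $P$ has this form for some $i$.

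A **description of size $t$** is a Boolean formula with $t$ occurrences of selectors. Its value is $f(R)$, where $R$ is the set of entities that satisfy it. A **reduction** is a randomised algorithm that knows $P,y,c,\gamma$ and $D$, sees $\mathcal L$ only through calls, and returns a description built from the answers and the constants $\emptyset,P$. When bounding its running time, we charge unit cost for arithmetic operations and Gaussian samples.

## III. Trading Search for Description

### A. The trade-off

**Theorem 1.** *Fix $K\ge2$, $\gamma\in(0,1)$ and $\varepsilon_0\in(0,1/16]$. Let $t^*(D,q)$ be the least $t$ for which there is a reduction with at most $q$ calls that, on every instance with at most $K$ classes and $|\mathcal L|\le 2^D$, returns with probability at least $2/3$ a description of size at most $t$ and value at least $\mathrm{OPT}-\varepsilon_0$. For all large $D$ and all $D^3\le q\le2^D$,*

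$$t^*(D,q)=\Theta\!\left(\frac{D}{\log q}\right).$$

*The upper bound is attained in time polynomial in $n$ and $q$.*

We prove the upper bound in Sec. III-B and the lower bound in Sec. III-C.

The value of a set depends only on its **profile**

$$\Phi(Q)=\big(f_{\rm ct}(Q),\,n_1(Q)/n,\dots,n_K(Q)/n\big)\in\mathbb R^{K+1},$$

which is additive over disjoint sets. Give each entity the **mass** $\mu(e)=\|\Phi(\{e\})\|_1>0$. The impacts of single entities sum to zero and are each at most $1/n$. Hence

$$\mu(P)\le3,\qquad\|\Phi(X)-\Phi(Y)\|_1\le\mu(X\triangle Y).\tag{1}$$

It suffices to approximate profiles (for the proof see Appendix A).

**Lemma 1.** *If $\|\Phi(R)-\Phi(Q)\|_1\le\varepsilon\le1/2$, then $f(R)\ge f(Q)-2(2\varepsilon)^g$.*

### B. Splitting with random targets

We grow a decision tree in which every leaf either has small mass or cannot be cut substantially by any subgroup. On leaves of the first kind we can imitate a lottery. On leaves of the second kind, the unknown optimum is nearly all or nothing.

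For a non-empty set $A\subseteq P$, we measure how much $Q$ splits it by

$$\operatorname{sp}_A(Q)=\frac{\mu(A\cap Q)\,\mu(A\setminus Q)}{\mu(A)} .$$

The lighter of the two sides has mass between $\operatorname{sp}_A(Q)$ and $2\operatorname{sp}_A(Q)$.

A **Gaussian call on $A$** draws independent centred Gaussians $\xi_e$ of variance $\mu(e)$ for $e\in A$. It uses the weights

$$w(e)=\xi_e-\frac{\mu(e)}{\mu(A)}\sum_{e'\in A}\xi_{e'}$$

on $A$, and weight zero elsewhere.

**Lemma 2.** *Let $2\le r\le2^D$, and suppose that some $Q_0\in\mathcal L$ has $\operatorname{sp}_A(Q_0)\ge\sigma>0$. With probability at least $1/(8r)$, a Gaussian call on $A$ returns a subgroup $Q$ with*

$$\operatorname{sp}_A(Q)\ge\frac{\sigma\ln r}{7D}.$$

*Proof.* For a fixed $Q$, put $\theta=\mu(A\cap Q)/\mu(A)$. Then $w(Q)=\sum_{e\in A}\xi_e(1_Q(e)-\theta)$ is a centred Gaussian of variance $\mu(A)\theta(1-\theta)=\operatorname{sp}_A(Q)$. By a union bound,

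$$w(Q)\le\sqrt{7D\operatorname{sp}_A(Q)}\quad\text{for all }Q\in\mathcal L,\tag{2}$$

except with probability at most $2^De^{-7D/2}\le2^{-D}/8\le1/(8r)$.

A standard Gaussian exceeds $x\ge0$ with probability at least $e^{-x^2}/4$. This follows from Cauchy–Schwarz, because the event has probability $1/2$ under $N(x,1)$ and the likelihood ratio has second moment $e^{x^2}$. So $w(Q_0)\ge\sqrt{\sigma\ln r}$ with probability at least $1/(4r)$.

With probability at least $1/(8r)$, both this inequality and (2) hold. The answer $Q$ then satisfies $\sqrt{7D\operatorname{sp}_A(Q)}\ge w(Q)\ge w(Q_0)\ge\sqrt{\sigma\ln r}$. ∎

For $\varepsilon\le1/2$ we use the parameters

$$\eta=\frac{\varepsilon}{3(K+1)},\qquad\sigma=\frac{\varepsilon\eta}{18},\qquad\tau=\frac{\sigma\ln r}{7D},\qquad T=\frac3\tau=O\!\left(\frac{KD}{\varepsilon^2\log r}\right).$$

> **Algorithm 1.**
>
> 1. *Split.* Start with the single leaf $P$. A leaf of mass at most $\eta$ is **light** and is left alone. On any other leaf $A$, make $\lceil8r\ln(20T)\rceil$ Gaussian calls. If some answer $Q$ has $\operatorname{sp}_A(Q)\ge\tau$, create the children $A\cap Q$ and $A\setminus Q$ and process them in the same way. Otherwise declare $A$ **rigid**.
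> 2. *Collect.* Let $B$ be the union of the light leaves. For each $u\in[-1,1]^{K+1}$ whose entries are multiples of $\varepsilon/9$, make a call with weight $\langle u,\Phi(\{e\})\rangle$ for $e\in B$ and zero elsewhere. Let $\mathcal M$ consist of the answers, $\emptyset$ and $P$.
> 3. *Label.* A **labelling** assigns some $Q_A\in\mathcal M$ to every leaf $A$, and describes the set $\bigcup_A(A\cap Q_A)$. Return a labelling of greatest value.

**Proposition 1.** *Algorithm 1 makes $O(rT\log T)+(19/\varepsilon)^{K+1}$ calls and returns a description of size at most $3T$. With probability at least $9/10$, for every $Q\in\mathcal L$ some labelling describes a set $R$ with $\|\Phi(R)-\Phi(Q)\|_1\le\varepsilon$. In that case the returned value is at least $\mathrm{OPT}-2(2\varepsilon)^g$. For fixed $K$ and $\varepsilon$, the running time is polynomial in $n$, $D$ and $r$.*

*Proof.* Both sides of every split have mass at least $\tau$. By (1), the tree has at most $T$ leaves and fewer than $2T$ nodes, which gives the number of calls. A formula for a labelled tree uses two selector occurrences per inner node and one per leaf.

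Suppose some subgroup has $\operatorname{sp}_A\ge\sigma$ at a node $A$. By Lemma 2, that node is declared rigid with probability at most $1/(20T)$. So, with probability at least $9/10$, all subgroups have $\operatorname{sp}_A<\sigma$ on all rigid leaves $A$. Assume this, and fix $Q\in\mathcal L$. We construct a labelling in three steps, each of which contributes an error of at most $\varepsilon/3$.

*Rigid leaves.* Label a rigid leaf $P$ if $Q$ contains most of its mass, and $\emptyset$ otherwise. Within the leaf, this differs from $Q$ on mass less than $2\sigma$. There are at most $3/\eta$ rigid leaves, so the total error is at most $6\sigma/\eta=\varepsilon/3$.

*A lottery on $B$.* Take any $u\in[-1,1]^{K+1}$. Let $u'$ be a grid point with $\|u-u'\|_\infty\le\varepsilon/9$, let $Q'$ be the answer for $u'$, and put $\Delta=\Phi(Q\cap B)-\Phi(Q'\cap B)$. The optimality of $Q'$ gives $\langle u',\Delta\rangle\le0$. By (1),

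$$\langle u,\Delta\rangle\le\langle u-u',\Delta\rangle\le\varepsilon/3 .$$

Since $u$ was arbitrary, the separation theorem shows that $\Phi(Q\cap B)$ is within $\ell_1$-distance $\varepsilon/3$ of a convex combination $x=\sum_{Q'\in\mathcal M}\lambda_{Q'}\Phi(Q'\cap B)$.

*Rounding the lottery.* Introduce variables $z_{A,Q'}\ge0$ for light leaves $A$ and $Q'\in\mathcal M$, subject to

$$\sum_{Q'}z_{A,Q'}=1\ \text{ for each }A,\qquad\sum_{A,Q'}z_{A,Q'}\Phi(A\cap Q')=x .$$

This polytope contains the point $z_{A,Q'}=\lambda_{Q'}$. At a vertex, the number of non-zero variables is at most the number of equations. Hence at most $K+1$ leaves have more than one non-zero variable. Label each light leaf by any selector whose variable is non-zero. This changes the profile by at most $(K+1)\eta=\varepsilon/3$.

The claim on the value now follows from Lemma 1. Finally, Step 3 is a dynamic program over the class counting space of [2]. Process the leaves one at a time, and for each of the at most $(n+1)^K$ class count vectors keep a partial labelling of greatest impact. This is exact, because for fixed class counts $f$ is non-decreasing in the impact. ∎

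Steps 1 and 2 do not involve $\gamma$, so one set of calls serves all values of that parameter.

### C. Hiding a representative subgroup

The hard population has $4N$ entities, and its control is binary and balanced:

| Part | Entities | Class | Target |
|---|---|---|---|
| $G$ | $N$ entities | 1 | $2$ |
| $Z$ | $N$ entities | 1 | $0$ |
| $F$ | $N$ pairs $(i,1),(i,-1)$ | 2 | $-1$ |

Here $\bar y=0$ and $f_{\rm ct}(Q)=y(Q)/(8N)$. For $x\in\{-1,0,1\}^N$ define

$$X_x=G\cup\{(i,x_i):x_i\ne0\},\qquad Y_x=X_x\cup\{(i,1),(i,-1):x_i=0\}.$$

For $h\in\{-1,1\}^N$, the set $X_h$ is perfectly representative and has value $f_0=8^{\gamma-1}\ge1/8$. We hide one such set among **decoys**, namely sets $X_x$ and $Y_x$ with sparse $x$. A fair coin flip between the decoys $X_0$ and $Y_0$ has exactly the profile of $X_h$ in expectation. Short formulas over decoys, in contrast, are nearly worthless.

**Lemma 3.** *Let $\delta\in(0,1]$. Let $R$ be a Boolean combination of decoys whose vectors together have at most $\delta N/4$ non-zero positions. Then $f(R)\le2\delta^gf_0$.*

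*Proof.* Let $F_0$ consist of the pairs at which all these vectors vanish, so that $|F\setminus F_0|\le\delta N/2$. Each of the decoys contains all or none of $G$, and all or none of $F_0$. The same is therefore true of $R$.

- If $R$ avoids $G$, then $y(R)\le0$ and $f(R)=0$.
- If $R$ contains $G$ and $F_0$, then $y(R)\le\delta N/2$ and $f(R)\le\delta^{1-\gamma}f_0$.
- If $R$ contains $G$ and avoids $F_0$, then $y(R)\le2N$ and $f_{\rm r}(R)\le\delta$. Hence $f(R)\le2\delta^\gamma f_0$. ∎

Consider a call with weights $w$, and put $u_i=\big(w(i,1)-w(i,-1)\big)/2$. For every $x$,

$$\tfrac12\big(w(X_x)+w(Y_x)\big)=w(G)+\tfrac12w(F)+\langle u,x\rangle.\tag{3}$$

Since $X_h=Y_h$, the hidden set can beat both $X_x$ and $Y_x$ only if $\langle u,h\rangle>\langle u,x\rangle$. We need a small family of sparse vectors that makes this unlikely for every $u$. Taking all sparse vectors would lose a logarithmic factor, which the next lemma avoids (for the proof see Appendix B).

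**Lemma 4.** *Let $s\ge\ell\ge2$ be integers and $N=s\ell$. There is a family $\mathcal S$ of at most $2^{17s}$ subsets of $\{1,\dots,N\}$, each of size at most $8s$, such that for every $u\in\mathbb R^N$ and uniformly random $h\in\{-1,1\}^N$,*

$$\Pr\Big[\langle u,h\rangle>\max_{S\in\mathcal S}\sum_{i\in S}|u_i|\Big]\le e^{-s/(2\ell)} .$$

**Proposition 2.** *Let $t,q\ge1$ and $\delta\in(0,1]$ satisfy $t\ln(10q)\le\delta D/3500$. There is a population as above, and a random language on it with $|\mathcal L|\le2^D$ and $\mathrm{OPT}\ge f_0$, with the following property. For every reduction with at most $q$ calls, with probability at least $9/10$, every Boolean combination of $t$ of its answers has value at most $2\delta^gf_0$.*

*Proof.* Put $s=\lfloor D/26\rfloor\ge D/52$ and $\ell=\lceil32t/\delta\rceil\le33t/\delta$. Then $s/(2\ell)\ge\ln(10q)$, and in particular $s\ge\ell$. Take $N$ and $\mathcal S$ from Lemma 4.

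Let $\mathcal L_0$ consist of $\emptyset$, $P$, and all $X_x,Y_x$ for which the support of $x$ lies in $\mathcal S$. Draw $h$ uniformly and set $\mathcal L=\mathcal L_0\cup\{X_h\}$. Then

$$|\mathcal L|\le2\cdot2^{17s}\cdot2^{8s}+3\le2^{26s}\le2^D.$$

The solver breaks ties by a fixed order on $\mathcal L_0$, with $X_h$ last.

Fix the randomness of the reduction and run it on $\mathcal L_0$. The weights in this run do not depend on $h$. By (3) and Lemma 4, the probability that $X_h$ strictly beats all of $\mathcal L_0$ in at least one call is at most $qe^{-s/(2\ell)}\le1/10$. If it never does, the run on $\mathcal L$ is identical, and all answers lie in $\mathcal L_0$. Any $t$ of them involve at most $8st\le\delta N/4$ non-zero positions, so Lemma 3 applies. ∎

*Proof of Theorem 1.* For the upper bound, choose $\varepsilon$ with $2(2\varepsilon)^g\le\varepsilon_0$ and run Algorithm 1 with $r=\sqrt q$. The description has size $O(D/\log q)$. The number of calls is $O(\sqrt q\,D\log D)$, which is at most $q$ when $q\ge D^3$ and $D$ is large.

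For the lower bound, choose $\delta$ with $2\delta^g=1/4$. A value of at most $f_0/4$ falls short of the optimum by at least $3/32>\varepsilon_0$. A formula without selectors has value zero, so $t^*\ge1$. Proposition 2 then gives $t^*\ln(10q)>\delta D/3500$. ∎

The obstacle does not disappear when the language is known. Replacing the random vector $h$ by an encoded NP witness gives the following (for the proof see Appendix C).

**Proposition 3.** *There is a constant $c_0>0$ and a family of explicitly given instances with a balanced binary control such that:*

1. *selectors are $D$-bit strings that can be evaluated in polynomial time, and every call with rational weights can be answered in polynomial time;*
2. *for any fixed $\alpha>0$ and $\gamma\in(0,1)$, no polynomial-time algorithm always finds a description of size at most $D^{c_0}$ and value at least $\alpha\cdot\mathrm{OPT}$, unless P = NP.*

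### D. Conjunctive languages

Now let the selectors be conjunctions of basic conditions that are given as columns of a table. An algorithm may read the table and use any selector of the language in its description. Splitting then needs no calls.

**Proposition 4.** *Let $\mathcal L$ consist of $\emptyset$ and the conjunctions of at most $j$ basic conditions. The approximation guarantee of Proposition 1 is achieved deterministically with $(19/\varepsilon)^{K+1}$ calls and a description of size $O(K/\varepsilon^2)$. For fixed $K$ and $\varepsilon$, the running time is polynomial.*

*Proof.* We replace the Gaussian calls on a leaf $A$. Consider the basic conditions that hold on mass at least $\sigma$ of $A$. If one of them fails on mass at least $\sigma/4$, split by it. Otherwise build a conjunction from these conditions greedily. In each step, add the condition that excludes the most remaining mass, and stop after $j$ steps or as soon as mass $\sigma/4$ has been excluded. Split if both sides have mass at least $\sigma/4$, and otherwise declare $A$ rigid.

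Suppose that $\operatorname{sp}_A(Q)\ge\sigma$ for some $Q\in\mathcal L$, and that the greedy stage is reached. Then $\mu(A)\ge2\sigma$, and all conditions of $Q$ are among those considered. While less than $\sigma/4$ has been excluded, mass at least $3\sigma/4$ of $A\setminus Q$ remains. So some condition of $Q$ excludes a further $3\sigma/(4j)$. The threshold is therefore reached within $j$ steps. At that point less than $\sigma/2$ has been excluded, so $A$ is split.

Hence every subgroup has $\operatorname{sp}_A<\sigma$ on every rigid leaf, and there are at most $12/\sigma$ leaves. The rest of the proof of Proposition 1 is unchanged. ∎

An additive error says little when the best subgroup is small. If the length of conjunctions is unrestricted, we can obtain a relative error with no loss of impact (for the proof see Appendix D).

**Proposition 5.** *Let $\mathcal L$ consist of all conjunctions over a set of basic conditions that is closed under negation. Let the target be rational and $\varepsilon\in(0,1)$. A description of size $O(K2^K+K^2/\varepsilon)$ and value at least $(1-\varepsilon)\mathrm{OPT}$ can be found deterministically. The time and the number of calls are $n^{O(K^2/\varepsilon)}$ times a polynomial in the input size.*

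For a binary control, $O(1/\varepsilon)$ conjunctions thus suffice. Under a standard hypothesis, one does not (for the proof see Appendix E).

**Proposition 6.** *There is a family of tables as in Proposition 5, with a balanced binary control, on which every call with rational weights can be answered in polynomial time. Assuming the Small Set Expansion Hypothesis, for every fixed $\gamma\in(0,1)$ it is NP-hard to approximate $\mathrm{OPT}$ on these tables within any constant factor.*

## IV. Related Work

The objective that we study is due to Kalofolias, Boley and Vreeken [2]; see also [7]. They optimise it over single selectors by branch-and-bound with a tight optimistic estimator. Yang et al. [8] study subgroups under a support constraint. In a partition model, they show that an optimum consists of whole cells and at most one partial cell. Our results assume no model for the data.

The reductions of Agarwal et al. [3] and Kearns et al. [4] return distributions over classifiers, and Step 2 of Algorithm 1 is a simple form of their approach. Cotter, Gupta and Narasimhan [5] remove the randomness by hashing. Larsen, Montasser and Zhivotovskiy [6] do so for multi-distribution learning with consistent labels. They also prove that derandomisation is hard when the number of distributions grows and the permitted error shrinks. Our lower bounds need only two classes and constant error. We know of no earlier bound that relates the number of calls to the size of a description written in the base language.

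Lee, Onn and Weismantel [9] prove exponential lower bounds for exact nonlinear optimisation with a linear oracle, where the output is a single feasible set. A logarithmic gain from repeated random directions is familiar from oracle algorithms for the diameter of a convex body [10]. Lemma 2 uses that effect together with a variance-dependent bound on all competing subgroups.

Several other ingredients are classical. Our rounding is the Shapley–Folkman argument [11]. Lemma 4 combines Montgomery-Smith's decomposition of Rademacher sums [12] with the half-space method for random polytopes [13]. Encoding NP witnesses by list-decodable codes goes back to Kumar and Sivakumar [14]. Guessing heavy elements before repairing a fractional solution is standard in budgeted optimisation [15], and the tree partition in Appendix D follows the clustering idea of Frederickson [16].

## V. Discussion

Theorem 1 is a worst-case statement over languages. Its hard language is artificial, and Proposition 4 shows that conjunctions over a visible table cannot replace it. What the theorem rules out is a general method that turns any solver into one for short representative descriptions with subexponentially many calls. A method that does better must exploit the language, and our proofs show what is enough: a way to find selectors that split a given set substantially.

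The trade-off is tight in $D$ and $q$. We do not claim that its dependence on $K$ and $\varepsilon$ is optimal. All upper bounds are relative to the solver, whose calls may themselves be expensive. They concern formulas of several selectors, so they do not replace the single-selector search of [2].

The results are theoretical, and we have not evaluated the algorithms empirically. The splitting selectors are chosen for their mass and need not carry domain meaning. In Proposition 5 they may also be long conjunctions.

## VI. Conclusion

Representative subgroup discovery reduces to ordinary subgroup discovery for every selection language and any fixed number of control classes. The worst-case price is a description of $\Theta(D/\log q)$ selectors for $q$ calls. For conjunctions a constant number of selectors suffices, while a single one can remain hard to find even when ordinary subgroup discovery is easy. The least number of conjunctions that permits a constant-factor approximation for a binary control remains open.

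## Appendix

### A. Proof of Lemma 1: continuity of the objective

Let $a=f_{\rm ct}(Q)$, and note that $a\le|Q|/n$. If $a\le2\varepsilon$, then $f(Q)\le(2\varepsilon)^{1-\gamma}$ and the claim is immediate.

Otherwise $f_{\rm ct}(R)\ge a-\varepsilon>0$. The class count vectors of $R$ and $Q$ differ by at most $\varepsilon n$ in $\ell_1$-norm. Hence $\|p(R)-p(Q)\|_1\le2\varepsilon n/|Q|\le2\varepsilon/a$. Since $d_{\max}\ge1/2$, we get $f_{\rm r}(R)\ge f_{\rm r}(Q)-2\varepsilon/a$. Powers with exponent in $(0,1)$ are subadditive, so

$$f(Q)-f(R)\le\varepsilon^{1-\gamma}+a^{1-\gamma}(2\varepsilon/a)^\gamma .$$

The last term is monotone in $a\in[2\varepsilon,1]$, and equals $(2\varepsilon)^{1-\gamma}$ and $(2\varepsilon)^\gamma$ at the endpoints. Both terms are therefore at most $(2\varepsilon)^g$. ∎

### B. Proof of Lemma 4: a small family of decoys

Put $\rho=1/\ell$ and $\kappa=s/\ell$. Then $1/s\le\rho\le1/2$, $\rho N=s$ and $\kappa N=s^2$. By the symmetry of $h$, it suffices to consider $u\ge0$.

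*Step 1: a level that $h$ rarely exceeds.* We find $a\in[0,1]^N$, depending on $u$, with $\|a\|_2^2\le\kappa$ and

$$\Pr[\langle u,h\rangle>\langle u,a\rangle]\le e^{-\kappa/2}.\tag{4}$$

If $u$ has at most $\kappa$ non-zero entries, take the indicator of its support, for which the probability is zero. Otherwise, by continuity, there is $b>0$ such that $a_i=\min\{1,u_i/b\}$ gives $\|a\|_2^2=\kappa$. We have $u_i=(u_i-b)_++ba_i$, and $a_i=1$ whenever the first summand is positive. Hence

$$\langle u,h\rangle\le\sum_i(u_i-b)_++b\langle a,h\rangle,\qquad\langle u,a\rangle=\sum_i(u_i-b)_++b\kappa .$$

The event in (4) thus implies $\langle a,h\rangle>\kappa$. By Hoeffding's inequality, this has probability at most $e^{-\kappa/2}$.

*Step 2: a random sparse set reaches that level often enough.* Let $E_u$ be the collection of sets $S$ with $|S|\le8s$ and $\sum_{i\in S}u_i\ge\langle u,a\rangle$. Let $\pi$ be the distribution that includes each index independently with probability $\rho$. We claim that

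$$\pi(E_u)\ge\frac{e^{-8s}}{16s^2}.\tag{5}$$

First draw $S$ from the distribution $\pi'$ that includes index $i$ independently with probability $z_i=\min\{1,\rho+2a_i\}$. Let $J=\{i:z_i<1\}$ and $W=\sum_{i\in S\cap J}u_i$. Then

$$\mathbb EW\ge2\sum_{i\in J}u_ia_i\qquad\text{and}\qquad0\le W\le\sum_{i\in J}u_i\le\mathbb EW/\rho .$$

The second relation implies that $W\ge\mathbb EW/2$ with probability at least $\rho/2$. Indices outside $J$ are always in $S$, so on this event $\sum_{i\in S}u_i\ge\langle u,a\rangle$.

Moreover, $\mathbb E|S|\le\rho N+2\sqrt{\kappa N}=3s$. Markov's inequality applied to $e^{|S|}$ gives

$$\Pr[|S|>8s]\le e^{3(e-1)s-8s}\le\frac1{4s}\le\frac\rho4 .$$

Therefore $\pi'(E_u)\ge\rho/4\ge1/(4s)$.

Under $\pi$, the likelihood ratio $\pi'/\pi$ has second moment

$$\prod_i\left(1+\frac{(z_i-\rho)^2}{\rho(1-\rho)}\right)\le\exp\left(\frac{8\|a\|_2^2}{\rho}\right)\le e^{8s}.$$

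By Cauchy–Schwarz, $\pi'(E_u)^2\le\pi(E_u)e^{8s}$. This proves (5).

*Step 3: one family for all $u$.* Each collection $E_u$ is determined by a linear threshold function on $\{0,1\}^N$. For $N\ge2$ there are at most $2^{N^2}$ such functions [17], and here $N^2\le s^4$.

Draw $\lceil16s^6e^{8s}\rceil\le2^{17s}$ independent sets from $\pi$. By (5), they all miss a given $E_u$ with probability at most $e^{-s^4}$. Since $2^{s^4}e^{-s^4}<1$, some outcome meets every $E_u$. Let $\mathcal S$ consist of the sets in this outcome that have size at most $8s$. For every $u\ge0$ we then have $\max_{S\in\mathcal S}\sum_{i\in S}u_i\ge\langle u,a\rangle$, and (4) completes the proof. ∎

### C. Proof of Proposition 3: an explicit hard language

We use the following standard code, obtained by concatenating Reed–Solomon and Hadamard codes [14], [18]. For every $m$ there is an injective map $\mathrm{Enc}:\{0,1\}^m\to\{-1,1\}^N$ with $N=m^{O(1)}$ that is computable in polynomial time. Given $v\in\{-1,1\}^N$, all $z$ with $\langle v,\mathrm{Enc}(z)\rangle\ge N/m$ can be listed in polynomial time.

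Let $\psi$ be a Boolean formula in $m$ variables. Take the population of Sec. III-C and put $s=\lceil N/m\rceil\le2N/m$. The language consists of

- $\emptyset$ and $P$;
- the decoys $X_x,Y_x$ for all $x$ with at most $s$ non-zero entries;
- the sets $X_{\mathrm{Enc}(z)}$ for all $z$ that satisfy $\psi$.

A selector is written as a tag followed by $x$ or $z$, and invalid strings select $\emptyset$. This takes $D=2N+3$ bits, and evaluation takes polynomial time.

*Answering a call.* The best decoy of each kind is found by sorting the pairs by the gain from setting $x_i\neq 0$. Define $u$ as in (3), and let $b$ be the $s$-th largest of the numbers $|u_i|$. The $s$ largest of them sum to $\sum_i(|u_i|-b)_++sb$. So, by (3), a set $X_h$ beats all decoys only if

$$\langle u,h\rangle>\sum_i(|u_i|-b)_++sb .$$

Let $\tilde u$ be $u$ with its entries clipped to $[-b,b]$. The last inequality implies $\langle\tilde u,h\rangle>sb$. Thus $b>0$, and $v=\tilde u/b\in[-1,1]^N$ satisfies $\langle v,h\rangle>N/m$.

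The vector $v$ is the average of the sign vectors $(\operatorname{sign}(v_i-\theta))_i$ over uniform $\theta\in[-1,1]$. At most $N+1$ such vectors occur with positive probability, and one of them has inner product greater than $N/m$ with $h$. We list-decode all of them and keep the assignments that satisfy $\psi$. This finds every encoded subgroup that could beat the decoys, so the call is answered exactly.

*Hardness.* Choose $c_0>0$ with $D^{c_0}=o(m)$. Given $\alpha$ and $\gamma$, choose $\delta\le 1$ with $2\delta^g<\alpha$. Suppose that $\psi$ is satisfiable, so that $\mathrm{OPT}\ge f_0$. For large $m$, the decoys in a description of size at most $D^{c_0}$ have at most $D^{c_0}s\le\delta N/4$ non-zero positions. By Lemma 3, such a description reaches $\alpha\cdot\mathrm{OPT}$ only if one of its selectors is a satisfying assignment. The supposed algorithm would therefore decide satisfiability. ∎

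### D. Proof of Proposition 5: a relative approximation

An **atom** is a maximal set of entities that agree on all basic conditions. Every subgroup is a union of atoms. Fix a binary decision tree over the basic conditions whose leaves are the atoms. Each node of this tree is described by a conjunction.

**Lemma 5.** *Give the atoms weights in $[0,\eta]$ with total $\omega$. In polynomial time they can be partitioned into at most $1+5\omega/\eta$ sets, each of weight at most $2\eta$ and of the form $C\setminus C'$ with $C,C'\in\mathcal L$.*

*Proof.* Call a node *big* if the weight below it exceeds $\eta$. If the root is not big, one set suffices. Otherwise every atom lies in exactly one subtree whose root is not big and has a big parent.

Let $m$ be the number of big nodes without a big child. Their subtrees are disjoint, so $m\le\omega/\eta$. Their children give $2m$ sets.

There are $m-1$ nodes with two big children. The nodes with exactly one big child therefore form at most $2m-1$ maximal paths. From each node of such a path hangs a subtree of weight at most $\eta$. Walk down the path, and close a segment as soon as the weight hanging from it exceeds $\eta$. The atoms hanging from a segment weigh at most $2\eta$. They form the set $C\setminus C'$, where $C$ is the top node of the segment and $C'$ is the big child of its bottom node.

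There are at most $\omega/\eta$ closed segments, and at most one unfinished segment per path. In total we get at most $4m+\omega/\eta\le5\omega/\eta$ sets. ∎

Let $Q^*$ be an optimal subgroup. We may assume that $f(Q^*)>0$. Put $\eta=\varepsilon/(4(K+1))$.

*Step 1: guessing.* Guess the class counts of $Q^*$, and give an entity of class $k$ the weight $\nu(e)=1/\max\{1,n_k(Q^*)\}$. Then $\nu(Q^*)\le K$. Call an atom **heavy** if its weight exceeds $\eta$. In particular, an atom is heavy if it meets a class that is absent from $Q^*$.

The subgroup $Q^*$ contains at most $K/\eta$ heavy atoms. Guess them, and let $H$ be their union. There are $n^{O(K^2/\varepsilon)}$ guesses in all. We try each one, discard those for which the next step is infeasible, and return the best result.

*Step 2: a lottery.* Let $\mathcal L'$ consist of the subgroups that contain $H$ and avoid all other heavy atoms. We can maximise any weights over $\mathcal L'$ with one call, by adding large positive weights on $H$ and large negative weights on the other heavy atoms.

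Given a routine that maximises linear functions over a polytope with $0/1$ vertices, one can optimise over its intersection with given rational hyperplanes, and write the optimum as a convex combination of vertices, in polynomial time [19, Ch. 6]. We use this to find a distribution on $\mathcal L'$ of greatest expected impact among those whose expected class counts equal the counts of $Q^*$. Its expected impact is at least $f_{\rm ct}(Q^*)$, because $Q^*\in\mathcal L'$. By passing to a basic solution, we may assume that it is supported on at most $K+1$ subgroups.

Take the entities outside $H$ that lie in at least one of these subgroups, and group them into **regions** according to which subgroups contain them. There are at most $2^{K+1}$ regions, and each is a union of atoms that are not heavy. All entities of a region $W$ are selected with the same probability $x_W$. Since $\nu$ depends only on the class, $\sum_Wx_W\nu(W)\le\nu(Q^*)\le K$.

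*Step 3: rounding.* For each region $W$, apply Lemma 5 with weight $\nu$ on the atoms in $W$ and zero on the others. This cuts $W$ into at most $1+5\nu(W)/\eta$ **pieces** $W\cap(C\setminus C')$, each of weight at most $2\eta$.

Give each piece $B\subseteq W$ a variable $z_B\in[0,1]$ with initial value $x_W$. Then

$$\sum_Bz_B\le2^{K+1}+5K/\eta .$$

Maximise $\sum_Bz_Bf_{\rm ct}(B)$ while keeping $\sum_Bz_B$ and the $K$ sums $\sum_Bz_Bn_k(B)$ at their initial values. An optimal vertex has at most $K+1$ fractional variables. Round each of them up if its piece has positive impact, and down otherwise. Let $R$ be the union of $H$ and the selected pieces.

*Step 4: value and size.* No step has decreased the impact, so $f_{\rm ct}(R)\ge f_{\rm ct}(Q^*)$. A piece contains at most $2\eta\,n_k(Q^*)$ entities of class $k$. Therefore

$$|n_k(R)-n_k(Q^*)|\le2\eta(K+1)\,n_k(Q^*)=\tfrac\varepsilon2\,n_k(Q^*),$$

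which gives $p_k(R)\ge(1-\varepsilon)p_k(Q^*)$ for all $k$. Hence $p(R)=(1-\varepsilon)p(Q^*)+\varepsilon p'$ for some distribution $p'$. Representativeness is concave and non-negative on distributions, so $f_{\rm r}(R)\ge(1-\varepsilon)f_{\rm r}(Q^*)$. It follows that $f(R)\ge(1-\varepsilon)\mathrm{OPT}$.

The formula for $R$ uses one selector per atom of $H$, at most $K+1$ per region, and two per selected piece. The membership pattern of a region may also cover parts of $H$, which is harmless because $H\subseteq R$. The size is $O(K2^K+K^2/\varepsilon)$, and this bound holds for every feasible guess. ∎

### E. Proof of Proposition 6: a single conjunction

Manurangsi [20, Lemma 9] proves the following under the Small Set Expansion Hypothesis. For every $\delta>0$ it is NP-hard, given a bipartite graph with sides $U,V$ of size $N$ each, to distinguish whether it contains a complete bipartite subgraph with $(1/2-\delta)N$ vertices on each side or contains none with $\delta N$ on each side.

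Given such a graph, form a population from

- a set $G$ of $N$ entities with class 1 and target $1$;
- the vertices of $V$, with class 1 and target $-1$;
- two copies of each vertex of $U$, with class 2 and target $0$.

For $v\in V$, the condition $a_v$ fails exactly on $v$ and on the copies of its non-neighbours in $U$. For $u\in U$, the condition $b_u$ fails exactly on the copies of $u$. We also include all negations. The two copies of a vertex are always selected together, so we refer to them by that vertex.

*Answering a call.* The conjunctions without negations describe exactly the sets

$$G\cup X\cup(V\setminus Y),\qquad X\subseteq U\text{ completely joined to }Y\subseteq V.\tag{6}$$

Equivalently, these sets contain $G$, and whenever they contain $u\in U$ they contain all its non-neighbours in $V$. Finding the heaviest one is a maximum closure problem, which is solved by a minimum cut [21].

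Every other non-empty subgroup has one of three forms:

- a single vertex $u$, if the conjunction contains some $\neg b_u$;
- a vertex $v$ with any set of its non-neighbours, if the only negation is $\neg a_v$;
- any set of common non-neighbours of two vertices $v\neq v'$, if it contains $\neg a_v$ and $\neg a_{v'}$.

All these sets are subgroups, because the conditions $b_u$ remove vertices of $U$ individually. For each choice of $v$, or of $v$ and $v'$, the heaviest set keeps exactly the available vertices of $U$ with positive weight. A call therefore takes polynomial time.

*The gap.* A subgroup that avoids $G$ has value zero. The set (6) has impact $|Y|/(4N)$. It contains between $N$ and $2N$ entities of class 1, and $2|X|$ of class 2.

Take $\delta\le1/6$. In the first case of the promise we can choose $|X|,|Y|\ge N/3$. Then $f_{\rm ct}\ge1/12$ and $f_{\rm r}\ge1/3$, so $\mathrm{OPT}\ge1/12$. In the second case, every set (6) has $|Y|<\delta N$ or $|X|<\delta N$. Then $f_{\rm ct}\le\delta$ or $f_{\rm r}\le4\delta$, so $\mathrm{OPT}\le(4\delta)^g$. The ratio between the two cases exceeds any given constant when $\delta$ is small enough. ∎
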